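\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Dwc}{D^{\mathrm{wc}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Deficit Round-Robin: A Critical Instant Theorem for Token-Bucket Flows up to Half Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Deficit Round-Robin (DRR) shares a link among queues of variable-length packets. Its largest strict service curve is known when the interfering traffic is arbitrary. When this traffic is constrained, the published bounds come without a matching trajectory, and a counter-example of Tabatabaee and Le Boudec shows that the delay of a packet depends on traffic that arrived long before it. We determine which history is the worst. We consider a rate-latency server, token-bucket flows whose quanta cover their sustained traffic in a longest round, any number of unconstrained flows, and no minimum packet size. If the token-bucket flows use at most half of the link, an explicit traffic pattern attains the worst-case delay up to the transmission time of two maximum-size packets per flow, plus a term that decays geometrically with the length of the history. The pattern is computed by a simple contraction. It also gives the largest strict service curve up to shifts of the same order, and an exact closed-form delay when no token-bucket flow can exceed its quantum in a round. The load threshold for this pattern is sharp. At half load, the iterative method of Tabatabaee and Le Boudec, started from their traffic-independent curves, can overestimate the delay by a factor linear in the number of flows.
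\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
Deficit Round-Robin (DRR) \cite{DRR} serves a set of queues in turn. At each visit a queue may send a fixed amount of data, its quantum, and credit too small for the next packet is kept for the next visit. DRR is a common choice for separating traffic classes in time-sensitive networks, where delays must be certified in the worst case.

For some schedulers, the worst case is given by a \emph{critical instant}: one traffic pattern that is at least as bad as any other. For fixed priorities it is the synchronous release of Liu and Layland \cite{LL}. For Generalized Processor Sharing (GPS) with token-bucket flows it is the all-greedy regime of Parekh and Gallager \cite{PG}. Our goal is such a result for DRR.

Boyer et al.\ \cite{Boyer} derived a strict service curve for DRR that holds for arbitrary interfering traffic, and Tabatabaee and Le Boudec \cite{TLB} found the largest one. This covers what they call the degraded operational mode. In normal operation, the interfering flows obey arrival curves and delays can be much smaller.

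Soni et al.\ \cite{Soni} tried to exploit this by counting only the interference that arrives in a window as long as a known delay bound. A counter-example in \cite{TLB} refutes their bound: while one queue is served the others fill up, so a long round prepares a long next round. Valid bounds were given by Bouillard \cite{Bouillard} and by the iterative method of \cite{TLB}, on which the network analysis of \cite{TBLB} is built. There are related upper bounds for weighted round-robin \cite{CNS}, preemptive round-robin \cite{Racu} and token rings \cite{AK}. To our knowledge, no published work identifies the worst history for DRR with constrained interference, or tells how far the available bounds are from the truth.

Our main contribution is a critical instant theorem (Theorem~\ref{thm:delay}). It assumes a rate-latency server, token-bucket flows whose rates fit their quanta, and a load condition that holds whenever these flows use at most half of the link. Other interfering flows may be unconstrained, so the theorem also covers partly degraded operation. Number $1,\dots,p$ the rounds during which the flow of interest waits, and $0,-1,\dots$ the earlier ones. The worst pattern is as follows.
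\begin{quote}
Every constrained interfering flow sends at its sustained rate all the time. It spends its burst on filling its visits up to the quantum, taking the rounds in the order $1,2,\dots,p,0,-1,-2,\dots$
\end{quote}
With a long enough history, no trajectory exceeds the delay of this pattern by more than two maximum-size packets per flow. This error does not grow with the bursts or the quanta. If no token-bucket flow can exceed its quantum in a round, the error is zero and the worst-case delay has a closed form (Corollary~\ref{cor:closed}). The load condition cannot be weakened in terms of the two rates that it involves (Theorem~\ref{thm:sharp}).

Our second contribution concerns service curves. Under the same kind of assumptions on the interfering flows, and none on the flow of interest, the pattern determines the largest strict service curve up to packet-size shifts (Theorem~\ref{thm:curve}). This is a counterpart, for constrained interference, of the tightness theorem of \cite{TLB}. Lastly, we show that the iteration of \cite{TLB}, started from its traffic-independent curves, can be off by an unbounded factor on systems that we solve exactly (Proposition~\ref{prop:gap}).

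Section~\ref{sec:bg} gives the background and the assumptions. Section~\ref{sec:crit} defines the pattern. Sections~\ref{sec:delay} and~\ref{sec:curve} state the results on delays and on service curves, and Section~\ref{sec:comp} compares them with earlier bounds. All proofs are in the appendix.

\section{Background}\label{sec:bg}
\subsection{Network Calculus Background}
We follow \cite{LBT}. A flow has arrival curve $\alpha$ if at most $\alpha(t)$ of its data arrives in any interval of length $t$. For a token bucket with rate $r$ and burst $b$, $\alpha(t)=b+rt$ for $t>0$. A non-decreasing function $\beta$ is a strict service curve for a flow if the flow receives at least $\beta(t)$ in every interval of length $t$ during which it is backlogged. We write $[x]^+=\max(x,0)$, $(f\oslash g)(t)=\sup_{s\ge0}\{f(t+s)-g(s)\}$, and $f^\downarrow(z)=\inf\{y\ge0: f(y)\ge z\}$ for the lower pseudo-inverse. The smallest non-negative, non-decreasing upper bound of $f$ is $[f]^+_\uparrow$.

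\subsection{Deficit Round-Robin}
We use the scheduler of \cite[Algorithm~1]{TLB}. There are $n\ge2$ flows, numbered $0,\dots,n-1$, each with an initially empty FIFO queue. The queues are scanned in this fixed cyclic order, and empty ones are skipped. At a non-empty queue $j$, the quantum $Q_j$ is added to the deficit. Head packets are then sent, and charged to the deficit, as long as they fit in it. If the queue becomes empty, the deficit is reset to zero. Only sending takes time.

A packet of flow $j$ can have any real size in $(0,L_j]$, where $L_j\le Q_j$. Finitely many packets arrive in a bounded interval. The aggregate of all flows receives a rate-latency strict service curve. We measure data by its transmission time at the guaranteed rate, so that this curve is $\beta(t)=[t-T]^+$ and rates are fractions of the link.

\subsection{Strict Service Curves of Tabatabaee and Le Boudec}
Let $d_j$ be the largest residual deficit of flow $j$. For a set $J$ of flows other than $i$, let $\gamma_i^J$ be the lower pseudo-inverse of
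\[
y\mapsto y+\sum_{j\in J}\Big(\Big\lfloor\frac{y+d_i}{Q_i}\Big\rfloor Q_j+Q_j+d_j\Big).
\]
With $J$ equal to the set of all other flows, $\beta_i^0=\gamma_i^J\circ\beta$ is a strict service curve for flow $i$ \cite[Theorem~1]{TLB}. Given arrival curves $\alpha_j$ and strict service curves $\beta_j$, \cite[Theorem~5]{TLB} replaces $\beta_i$ by the maximum of $\beta_i$ and of
\begin{equation}\label{eq:tlb}
\gamma_i^J\circ\Big[\beta-\sum_{j\notin J\cup\{i\}}\alpha_j\oslash\beta_j\Big]^+_\uparrow
\end{equation}
over all $J$. This step is then iterated. It allows every interfering flow to carry in its own worst backlog, as if all these backlogs could occur together.

\subsection{Assumptions}
The flow of interest is flow $0$. The interfering flows are split into a set $\cC$ of constrained flows and a set $\cU$ of unconstrained ones. A flow $j\in\cC$ has a token bucket with rate $r_j\ge0$ and burst $b_j\ge L_j$. Flow $0$ is either constrained in the same way, with $r_0>0$, or unconstrained. For an unconstrained flow we set $r_j=0$ in all formulas; its actual rate is arbitrary. Let
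\[
\rho=\sum_{j\in\cC}r_j,\qquad \Theta=T+\sum_{j=0}^{n-1}(Q_j+L_j).
\]
In a busy period, no round lasts longer than $\Theta$. Throughout the paper we assume that
\begin{equation}\tag{A1}\label{A1}
r_j\Theta\le Q_j\quad\text{for every constrained flow }j.
\end{equation}
For $T=0$ and small packets, this is the usual requirement that a rate not exceed the share $Q_j/\sum_kQ_k$. It implies $r_0+\rho<1$. Our load condition is
\begin{equation}\tag{A2}\label{A2}
\rho\le(1-\rho)(1-r_0).
\end{equation}
It holds if $r_0+\rho\le1/2$, and it implies $\rho\le1/2$. For instance, both conditions hold if $T=0$, all flows are constrained, the load is at most $1/2$, and the quanta are proportional to the rates.

A constrained flow is \emph{small} if $b_j+r_j\Theta\le Q_j$. The packet-size errors below are expressed with
\[
\Lambda=\sum_{j\in\cC\text{ not small}}L_j,\qquad e_j=[L_j+r_j\Theta-Q_j]^+ .
\]
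By \eqref{A1}, $e_j\le L_j$. For a small flow, $e_j=0$.

\section{The Critical Schedule}\label{sec:crit}
A \emph{slot} is one step of the scan, whether or not the queue is empty. Slots are indexed by integers, and slot $u$ belongs to flow $u\bmod n$. Round $k$ consists of slots $(k-1)n+1,\dots,kn$, so it ends with flow $0$. A \emph{schedule} $x$ gives a size $x_u\ge0$ to every slot. We write $X(a,v]=\sum_{a<u\le v}x_u$, and $X_j(a,v]$ for the part of this sum that belongs to flow $j$. Let
\[
g_u(x)=X(u-n,u]+T\,1_{\{1\le u\le n\}} .
\]
This is the time between the ends of slots $u-n$ and $u$ if the server works at unit rate, except for a pause of length $T$ at the start of slot $1$.

Fix a number $p\ge1$ of waiting rounds and a number $K\ge1$ of rounds of history, and let $m=pn-1$. Order the slots of each interfering flow according to their rounds, as follows:
\begin{equation}\label{eq:order}
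1\prec2\prec\dots\prec p\prec0\prec-1\prec\dots\prec1-K .
\end{equation}
An \emph{initial segment} of flow $j$ is a non-empty set of its slots that is a prefix for this order. Given $x$, define a schedule $\Phi(x)$, zero outside $(-Kn,m]$, by three rules.
\begin{enumerate}
\item A flow $j\in\cU$ gets $Q_j+L_j$ in round $1$ and $Q_j$ in the other rounds.
\item Flow $0$ gets $Q_0$ in rounds $1,\dots,p-1$. In a slot $u\le0$, it gets $r_0g_u(x)$ if it is constrained and $Q_0$ otherwise.
\item In slot $u$, a flow $j\in\cC$ gets
\[
\min\Big(Q_j,\ r_jg_u(x)+\Big[b_j-\sum_{u'\prec u}\big(Q_j-r_jg_{u'}(x)\big)\Big]^+\Big),
\]
where the sum is over slots of flow $j$.
\end{enumerate}

\begin{theorem}[Existence and Computation]\label{thm:fixed}
Assume \eqref{A1}. Let $\mathcal B$ be the set of schedules that vanish outside $(-Kn,m]$ and in which every slot of flow $j$ has size at most $Q_j+L_j$. Then $\Phi$ maps $\mathcal B$ into itself and is an $\ell_1$-contraction with factor $r_0+\rho$.
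\end{theorem}

Appendix~\ref{app:fixed} gives the proof. We call the unique fixed point $x^*$ the \emph{critical schedule}, and we denote its interference by
\[
W_p=\sum_{j\ne0}X_j^*(0,m].
\]
One evaluation of $\Phi$ takes $O(n(K+p))$ operations. Starting from zero, the $\ell_1$ error after $i$ evaluations is at most $(r_0+\rho)^i(K+p)\Theta$. The effect of cutting the history after $K$ rounds will be bounded by
\[
\eps_K=q^K\Theta,\qquad q=\frac{\rho}{1-r_0}<1 .
\]
If $r_0+\rho\le1/2$, then $q\le1/2$, and both errors are at least halved at every step.

\section{Worst-Case Delay with Constrained Interfering Flows}\label{sec:delay}
Let $\Dwc$ be the supremum of the delay of a packet of flow $0$, over all inputs and all server behaviours allowed by Section~\ref{sec:bg}.

\begin{theorem}[Critical Instant for DRR]\label{thm:delay}
Let flow $0$ be constrained, and assume \eqref{A1} and \eqref{A2}. Let $p_0=\lceil b_0/Q_0\rceil$, $s^*=(p_0Q_0-b_0)/r_0$ and $D^*=\max(D_1,D_2)$, where
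\begin{align*}
D_1&=T+b_0+W_{p_0},\\
D_2&=T+p_0Q_0+W_{p_0+1}-s^* .
\end{align*}
Then, for every $K\ge1$,
\begin{equation}\label{eq:main}
D^*-\eps_K\ \le\ \Dwc\ \le\ D^*+\eps_K+e_0+\frac{\Lambda}{1-\rho}.
\end{equation}
In particular, $|\Dwc-D^*|\le\eps_K+2\sum_jL_j$.
\end{theorem}

Appendices~\ref{app:lemmas} and~\ref{app:delay} give the proof. As in \cite[Theorem~3]{TLB}, there are two candidates for the worst packet: the last one of the burst, and the first one that needs an additional round. The lower bound uses arbitrarily small packets. The upper bound remains valid if packet sizes are further restricted.

Condition \eqref{A2} can be understood as follows. Suppose that a flow moves one unit of data from the waiting rounds to the end of round $0$. Since flow $0$ keeps sending, this adds $1/(1-r_0)$ to the history. The other flows accumulate $\rho/(1-r_0)$ in that time, and clearing it takes up to
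\[
\kappa=\frac{\rho}{(1-\rho)(1-r_0)} .
\]
Condition \eqref{A2} says that $\kappa\le1$, so that this move does not pay. The theorem shows that no other rearrangement of the past pays either, however many rounds it involves.

The trajectories that prove the lower bound use at most $(K+p_0+2)Q_j$ of data from a flow $j\in\cU$. A token-bucket flow with at least this burst can therefore be placed in $\cU$ without affecting either inequality in \eqref{eq:main}. It then counts neither in $\rho$ nor in $\Lambda$, and it need not satisfy \eqref{A1}. Any other interfering flow can be placed in $\cU$ if only the upper bound is wanted.

When all constrained flows are small, the result is exact and holds under a weaker load condition.

\begin{corollary}[Exact Closed-Form Delay]\label{cor:closed}
Assume that flow $0$ and all flows of $\cC$ are small, and that
\begin{equation}\label{eq:hyp}
(2-r_0)\prod_{j\in\cC}(1-r_j)\ge1 .
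\end{equation}
Let $Z=\sum_{j\in\cU}Q_j/(1-r_0-\rho)$. Let $\bar x_j=Q_j$ for $j\in\cU$ and $\bar x_j=r_jZ$ otherwise, and let $a_j=\bar x_0+\sum_{k=j+1}^{n-1}\bar x_k$. Then $\Dwc=b_0+\tau_{n-1}$, where $\tau_0=T$ and
\[
\tau_j=\begin{cases}\tau_{j-1}+Q_j+L_j,& j\in\cU,\\[2pt]
\dfrac{\tau_{j-1}+b_j+r_ja_j}{1-r_j},& j\in\cC.\end{cases}
\]
\end{corollary}

Appendix~\ref{app:closed} gives the proof. The term $r_ja_j$ is the backlog that flow $j$ carries in from the past. Condition \eqref{A2} can be written $(2-r_0)(1-\rho)\ge1$, so it implies \eqref{eq:hyp}. When all rates are individually small, \eqref{eq:hyp} allows $\rho$ to approach $\ln2$. It resembles the hyperbolic bound of \cite{Bini}, although it concerns the shape of the worst case rather than schedulability.

The next result shows that the threshold belongs to DRR and not to our proof.

\begin{theorem}[Sharpness of the Load Condition]\label{thm:sharp}
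Let $r_0,\rho>0$ satisfy $r_0+\rho<1$ and violate \eqref{A2}, so that $\kappa>1$. There are three-flow systems with these rates, indexed by $\ell>0$, that satisfy \eqref{A1} and have $\Lambda=e_0=0$, and for which $D^*$ does not depend on $K$ and
\[
\liminf_{\ell\to0}\ \Dwc/D^*\ge\kappa .
\]
\end{theorem}

Appendix~\ref{app:sharp} gives the proof. Taking $r_0$ small shows that Theorem~\ref{thm:delay} fails at every total load in $(1/2,1)$.

\section{A Nearly Largest Strict Service Curve}\label{sec:curve}
We now make no assumption on flow $0$. The result can thus be combined with any arrival curve for this flow, such as a stair function. Here $W_p$ is computed with the unconstrained case of rule~2, and \eqref{A2} reads $\rho\le1/2$.

\begin{theorem}[Strict Service Curve and Its Tightness]\label{thm:curve}
Let flow $0$ be unconstrained, and assume \eqref{A1} and $\rho\le1/2$. For $K\ge1$, let
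\[
\psi(y)=y+W_{\lfloor y/Q_0\rfloor+1},\qquad \Delta=\frac{\Lambda}{1-\rho}+\eps_K .
\]
\begin{enumerate}
\item The function $t\mapsto\big[\psi^\downarrow(\beta(t)-\Delta)-L_0\big]^+$ is a strict service curve for flow $0$.
\item Every function that is a strict service curve for flow $0$ in all allowed trajectories is at most $\psi^\downarrow\circ\beta$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:curve} gives the proof. Its last step is the pseudo-inverse method of \cite{TLB}. The new ingredient is that the interference is maximized jointly over all flows.

\section{Comparison with Earlier Bounds}\label{sec:comp}
\subsection{An Unbounded Gap}
Consider $N\ge2$ token-bucket flows, including flow $0$, each with rate $1/(2N)$, with $b_j=L_j=\ell$ and with $Q_j=N^2\ell$. They are followed in the scan by one unconstrained flow with $Q_j=L_j=\ell$. Let $T=0$. Because of the last flow, an analysis that ignores the scheduler gives no finite bound.

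\begin{proposition}\label{prop:gap}
In this system, $\Dwc\le(2N+3)\ell$. The delay bound obtained from $\beta^0$ after any number of iterations of \eqref{eq:tlb}, or in the limit, is at least $N(N-1)\ell$.
\end{proposition}

Appendix~\ref{app:gap} gives the proof. We make no claim about the iteration started from the curves of \cite{Bouillard}.

\subsection{Single-Server Case Study}
Our results can also certify that an existing bound is tight. The single-server example of \cite{Bouillard,TLB} has a $5$~Gb/s link with $T=0$ and four classes, with rates $\{8.521,180,162,180\}$~Mb/s, bursts $\{42.56,2160,3240,7200\}$~kb, maximum packet sizes $\{3.04,12,12,12\}$~kb, and quanta of $16$~kb. Conditions \eqref{A1} and \eqref{A2} hold, and $e_0=0$, whichever class is of interest.

For the first class, $p_0=3$, and with $K=1$ the other three classes can be placed in $\cU$. All errors in \eqref{eq:main} are then zero. The worst-case delay is the time needed to send $42.56+3(48+12)$~kb, which is $44.512~\mu$s. The bound of $44.51~\mu$s reported in \cite{TLB} is therefore tight in our model. For each of the other classes, the packet-size error in \eqref{eq:main} is below $6~\mu$s, whereas the reported bounds range from $1.32$ to $2.72$~ms.

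\section{Conclusion}
For token-bucket flows whose rates fit their quanta and that use at most half of the link, the worst case of DRR is an explicit traffic pattern, up to packet-size errors. Bursts are spent first in the rounds during which the packet of interest waits, and only the surplus goes into the past, most recent rounds first. We have not determined the worst case when \eqref{A1} fails or when the interfering flows have other arrival curves. Above the load threshold, Theorem~\ref{thm:sharp} shows that a different pattern is needed.

\appendices
\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
For $x\in\mathcal B$ we have $g_u(x)\le\Theta$. Hence $\sigma_u:=Q_j-r_jg_u(x)\ge0$ in every slot $u$ of a constrained flow $j$, by \eqref{A1}. In particular $\Phi(x)\in\mathcal B$. Rule~3 can be written
\begin{equation}\label{eq:pi}
\begin{aligned}
\Phi(x)_u&=r_jg_u(x)+\pi_u,\\
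\pi_u&=\min\Big(\sigma_u,\Big[b_j-\sum_{u'\prec u}\sigma_{u'}\Big]^+\Big).
\end{aligned}
\end{equation}
On an initial segment $I$, the $\pi_u$ add up to $\min(\sum_I\sigma_u,b_j)$. Thus, for every interfering flow $j$ and every initial segment $I$ of $j$,
\begin{equation}\label{eq:tight}
\sum_{u\in I}\Phi(x)_u=F_j(I,x),
\end{equation}
where
\[
F_j(I,x)=\begin{cases}|I|Q_j+L_j,&j\in\cU,\\
\min\big(|I|Q_j,\ b_j+r_j\sum_{I}g_u(x)\big),&j\in\cC.\end{cases}
\]
(Making a chain of constraints tight is the principle of the greedy algorithm of \cite{Edmonds}.)

We now use the argument of \cite{CT}. For $j\in\cC$, rule~3 is a map $f$ of the vector $g\in[0,\Theta]^{K+p}$ of the $g_u$ of flow $j$. Every component of $f$ is non-decreasing in $g$. If $g\le g'$, then $\|f(g')-f(g)\|_1$ is the increase of the sum of the components, which by \eqref{eq:tight} is at most $r_j\|g'-g\|_1$. For arbitrary $g$ and $g'$, the same bound follows by comparing both with their componentwise minimum. The windows $(u-n,u]$ of one flow are disjoint, so $\|g(x)-g(x')\|_1\le\|x-x'\|_1$. Likewise, rule~2 has Lipschitz constant $r_0$, and rule~1 is constant. Summing over the flows gives the factor $r_0+\rho$. \qed

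\subsection{Three Lemmas}\label{app:lemmas}
The first lemma is the core of the paper: it compares an arbitrary schedule with $x^*$. The second shows that DRR trajectories satisfy its hypotheses. The third turns schedules into trajectories.

\begin{lemma}[Comparison]\label{lem:comp}
Let $x$ be a schedule with $x_{kn}=Q_0$ for $1\le k<p$. Let $h\ge0$, $E_j\ge0$ and $E=\sum_{j\neq0}E_j$. Assume the following.
\begin{itemize}
\item[(H1)] $\sum_{u\in I}x_u\le F_j(I,x)+E_j$ for every $j\ne0$ and every initial segment $I$ of $j$.
\item[(H2)] For $1\le k\le K$, $X_0(-kn,0]$ is at most $h+r_0X(-kn,0]$ if flow $0$ is constrained, and at most $h+kQ_0$ otherwise.
\item[(H3)] The total size of round $-K$ is at most $\Theta$.
\end{itemize}
If \eqref{A2} holds, or if $p=1$ and \eqref{eq:hyp} holds, then
\[
\sum_{j\ne0}X_j(0,m]\le W_p+h+\frac{E}{1-\rho}+\eps_K .
\]
\end{lemma}

\begin{proof}
Define the cumulative deviation $C$ by $C(0)=0$ and $C(u)-C(u-1)=x_u-x_u^*$. The two schedules agree on the slots of flow $0$ in $(0,m]$, so we must bound $C(m)$. Let
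\[
M=\max_{0\le v\le m}C(v),\qquad H_k=\max_{-kn\le a\le0}\big(-C(a)\big).
\]
These numbers are non-negative. The number $H_k$ is the largest amount by which $x$ lengthens a final part of the last $k$ rounds of history.

Let $I$ be an initial segment of $j$. It consists of consecutive slots of $j$; let $u_1$ be the earliest and $u_2$ the latest. Then $\sum_I(g_u(x)-g_u(x^*))=C(u_2)-C(u_1-n)$. By (H1), and by \eqref{eq:tight} applied to $x^*$,
\begin{equation}\label{eq:seg}
\sum_{u\in I}(x_u-x_u^*)\le E_j+r_j\big[C(u_2)-C(u_1-n)\big]^+ .
\end{equation}

\textbf{Step 1: Windows that start at slot $0$.}
For $0\le v\le m$, the slots of flow $j\ne0$ in $(0,v]$, if there are any, form an initial segment with $-n<u_1-n<0$. Summing \eqref{eq:seg} over $j$ gives $C(v)\le E+\rho(M+H_1)$. Therefore
\begin{equation}\label{eq:M}
M\le\frac{E+\rho H_1}{1-\rho}.
\end{equation}

\textbf{Step 2: Windows that end at slot $m$.}
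Let $1\le k\le K$, and choose $a\in[-kn,0]$ with $C(a)=-H_k$. The slots of flow $j\ne0$ in $(a,m]$ form an initial segment with $-(k+1)n<u_1-n<0$ and $0<u_2\le m$. By \eqref{eq:seg}, they deviate by at most $E_j+r_j(M+H_{k+1})$.

The slots of flow $0$ in $(a,0]$ are those in $(-k'n,0]$, where $k'=\lceil -a/n\rceil\le k$. By rule~2, $x^*$ satisfies (H2) with equality and $h=0$. These slots thus deviate by at most $h+r_0H_k$. The deviations of all flows add up to $C(m)+H_k$, so
\begin{equation}\label{eq:H}
(1-r_0)H_k\le\rho H_{k+1}+Y,
\end{equation}
where $Y=h+E+\rho M-C(m)$.

\textbf{Step 3: Solving the recursion.}
Let $\hat H=Y/(1-r_0-\rho)$. Then \eqref{eq:H} reads $H_k-\hat H\le q(H_{k+1}-\hat H)$. By (H3), $H_{K+1}\le H_K+\Theta$, which gives $H_K-\hat H\le q\Theta/(1-q)$. Hence $H_1-\hat H\le\eps_K/(1-q)$. We multiply by $1-r_0-\rho=(1-r_0)(1-q)$ and obtain
\begin{equation}\label{eq:Cm}
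C(m)\le h+\eps_K+(E+\rho M)-(1-r_0-\rho)H_1 .
\end{equation}
With \eqref{eq:M}, this becomes
\[
C(m)\le h+\eps_K+\frac{E}{1-\rho}+\Big(\frac{\rho}{1-\rho}-(1-r_0)\Big)H_1 .
\]
The last term is at most zero under \eqref{A2}.

\textbf{Step 4: The case $p=1$.}
Let $\Pi=\prod_{j\in\cC}(1-r_j)^{-1}$, $P_0=H_1$ and $P_j=(P_{j-1}+E_j)/(1-r_j)$. For $I=\{j\}$, \eqref{eq:seg} gives $C(j)\le C(j-1)+E_j+r_j[C(j)+H_1]^+$. By induction, $C(j)\le P_j-H_1$, and the right-hand side is non-negative. In Step~2 we now have $u_2=j$, so $M$ can be replaced by $P_j-H_1$ in the bound for flow $j$. The term $E+\rho M$ in \eqref{eq:Cm} is then replaced by
\[
\sum_{j\ne0}(E_j+r_jP_j)-\rho H_1=P_{n-1}-(1+\rho)H_1 .
\]
Since $P_{n-1}\le\Pi(H_1+E)$, we get
\[
C(m)\le h+\eps_K+\Pi E+(\Pi-2+r_0)H_1 .
\]
Finally, $\Pi\le2-r_0$ by \eqref{eq:hyp}, and $\Pi\le1/(1-\rho)$.
\end{proof}

Consider now a busy period of a DRR trajectory. We put infinitely many slots of size zero at its starting instant, before the first arrival. Let $\hat x_u$ be the amount sent in slot $u$, and let $t_u$ be the time at which this slot ends. A slot is \emph{clearing} if its queue is empty when it ends; the added slots are clearing. The deficit is zero after a clearing slot and is below $L_j$ after any other slot of flow $j$. This gives two standard facts \cite{DRR,Boyer}.
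\begin{itemize}
\item[(F1)] The amount sent in $i$ consecutive slots of flow $j$, plus the deficit left after them, is at most $iQ_j+L_j$. Hence any $n$ consecutive slots carry at most $\Theta-T$.
\item[(F2)] If none of these $i$ slots is clearing, they carry at least $iQ_j-L_j$.
\end{itemize}
Moreover, the strict service curve gives $t_v-t_a\le T+\hat X(a,v]$ for $a\le v$.

Let $a<v$ be slots of a constrained flow $j$, and let $a'\le a$ be its last clearing slot up to $a$. The packets that $j$ sends in $(a',v]$ arrived during $[t_{a'},t_v]$, so
\[
\hat X_j(a',v]\le b_j+r_j\big(T+\hat X(a',v]\big).
\]
If $(a',a]$ contains $i\ge1$ slots of $j$, then (F1), (F2) and \eqref{A1} give
\begin{equation}\label{eq:e}
r_j\hat X(a',a]-\hat X_j(a',a]\le i(r_j\Theta-Q_j)+L_j\le e_j .
\end{equation}
If $i=0$, the left-hand side of \eqref{eq:e} is zero. In both cases,
\begin{equation}\label{eq:tok}
\hat X_j(a,v]\le b_j+e_j+r_j\big(T+\hat X(a,v]\big).
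\end{equation}

\begin{lemma}[From Trajectories to Schedules]\label{lem:traj}
Let $1\le p'\le p$, and suppose that the interfering slots of rounds $1,\dots,p'$ belong to the busy period. Let $d$ be the deficit of flow $0$ after slot $0$. Define $x_u=\hat x_u$ for $u<0$ and for these interfering slots, $x_0=\hat x_0+d$, $x_{kn}=Q_0$ for $1\le k<p$, and $x_u=0$ elsewhere. Then $x$ satisfies (H1) with $E=\Lambda$, and (H3). If flow $0$ is unconstrained, $x$ also satisfies (H2) with $h=L_0$.
\end{lemma}

\begin{proof}
(F1) gives (H3), the statement on (H2), and (H1) with $E_j=0$ for $j\in\cU$. Let $I$ be an initial segment of $j\in\cC$. Let $a+n$ be its earliest slot, and let $v$ be its latest slot in a round not after $p'$. Then $a<0<v$. Flow $0$ sends at most $d+kQ_0$ in its first $k$ slots after slot $0$, so $\hat X(a,v]\le X(a,v]$. By \eqref{eq:tok},
\[
\sum_{u\in I}x_u=\hat X_j(a,v]\le b_j+e_j+r_j\sum_{u\in I}g_u(x).
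\]
The same sum is at most $|I|Q_j+L_j$, so (H1) holds with $E_j=L_j$. If $j$ is small, then $e_j=0$, and \eqref{eq:tok} and (F1) bound the sum by $b_j+|I|r_j\Theta\le|I|Q_j$. In that case (H1) holds with $E_j=0$.
\end{proof}

Call a schedule $x\in\mathcal B$ \emph{paced} if it agrees with $\Phi(x)$ on flow $0$ and on $\cU$, and if every $j\in\cC$ has $x_u=r_jg_u(x)+\pi_u\le Q_j$ in its slots of $(-Kn,m]$, for some $\pi_u\ge0$ with sum at most $b_j$. By \eqref{eq:pi}, $x^*$ is paced.

\begin{lemma}[From Schedules to Trajectories]\label{lem:real}
Let $x$ be paced. For every sufficiently small $\eta>0$, there are conforming inputs for the interfering flows, and an input for flow $0$ up to time $t_0$, with the following properties. The server works at unit rate, except for a pause of length $T$ at the start of slot $1$. Provided that flow $0$ sends $Q_0$ in each of the slots $n,\dots,(p-1)n$, every slot $u\in(-Kn,m]$ has size $x_u+O(\eta)$. If flow $0$ is constrained, slot $0$ is clearing and the input of flow $0$ so far has rate $r_0$ and burst $O(\eta^2)$. Otherwise, flow $0$ can be kept backlogged throughout, sending $Q_0$ in each of its slots.
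\end{lemma}

\begin{proof}
We prescribe slot sizes $y_u$, starting with an additional round $-K$. Together with the server, they fix the times $t_u$. This server respects the strict service curve $\beta$. The first packet of flow $1$ starts the busy period, and the other flows start just afterwards.

\emph{Unconstrained flows.} A flow $j\in\cU$ has size $Q_j-L_j+\eta^2$ in round $-K$, size $Q_j+L_j-\eta^2$ in round $1$, and size $Q_j$ in the other rounds. Its data, $(K+p+1)Q_j$ in total, arrives at once. Every slot consists of whole packets, and those of rounds $1-K,\dots,1$ begin with a packet of size $L_j$. The deficit is then $L_j-\eta^2$ after rounds $-K,\dots,0$ and zero afterwards, so DRR produces the prescribed sizes. An unconstrained flow $0$ receives a large backlog with packet boundaries at the multiples of $Q_0$.

\emph{Constrained flows.} For their slots (only those with $u\le0$ for flow $0$, with $\pi_u=0$), let $y_u=(1-\eta)x_u+\eta^2$. For small $\eta$ we have $0<y_u\le Q_j$, and every slot of every flow has $y_u\ge(1-\eta)x_u$. Hence $t_u-t_{u-n}\ge(1-\eta)g_u(x)$ for $u>-Kn$.

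The slot of round $-K$ is a single packet that arrives at the start. For a later slot $u$, consider a fluid input that jumps by $(1-\eta)\pi_u+\eta^2$ at time $t_{u-n}$ and then grows linearly, reaching $y_u$ at time $t_u$. Its rate is at most $r_j$. Cut it into packets of size at most $\eta^2$, and let each packet arrive a time $\zeta>0$ after the fluid reaches its first bit. The resulting input has rate $r_j$ and burst at most $(1-\eta)\sum\pi_u+(K+p+2)\eta^2$. This is at most $b_j$ for small $\eta$, and it is $O(\eta^2)$ for flow $0$.

The first packet of slot $u$ arrives at $t_{u-n}+\zeta$. For small $\zeta$ this is before slot $u$ starts, because all slots have positive size. Any later bit, at position $z<y_u$, is due at time $t_u-(y_u-z)$. The fluid reaches it strictly earlier, because $r_j<1$. Thus, for $\zeta$ small enough in terms of $\eta$, every packet is queued before its turn. No packet of slot $u+n$ is present at $t_u$. Slot $u$ therefore has size $y_u$ and is clearing.
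\end{proof}

\subsection{Proof of Theorem~\ref{thm:delay}}\label{app:delay}
Let $\Delta=\Lambda/(1-\rho)+\eps_K$. Note that
\begin{equation}\label{eq:D2}
D_2=T+b_0+W_{p_0+1}-(1-r_0)s^* .
\end{equation}

\textbf{Step 1: Upper bound.}
Consider a packet of flow $0$ that arrives at time $A$ and departs at time $B$. Let slot $0$ be the last clearing slot of flow $0$ before the slot in which the packet is sent, and let the latter be slot $Pn$. Let $\xi$ be the amount that flow $0$ sends after slot $0$, up to and including this packet. Let $W$ be the amount that the interfering flows send in rounds $1,\dots,P$.

We have $\xi>(P-1)Q_0$. Indeed, if $P>1$, then after slot $(P-1)n$ the amount sent and the deficit add up to $(P-1)Q_0$. The head packet exceeds the deficit, and it is counted in $\xi$.

Let $\omega=\max_{a\le0}(t_0-t_a-\hat X(a,0])\ge0$, which is the part of the latency already used at $t_0$. Let $s=A-t_0+\omega\ge0$. The strict service curve, applied from a maximizing $t_a$ to $B$, gives $B-t_0\le T-\omega+W+\xi$. Hence
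\begin{equation}\label{eq:delay}
B-A\le T+W+\xi-s .
\end{equation}
For every clearing slot $a'\le0$ of flow $0$, the arrival curve on $[t_{a'},A]$ gives
\[
\hat X_0(a',0]+\xi\le b_0+r_0\big(s+\hat X(a',0]\big).
\]
Taking $a'=0$ shows that $\xi\le b_0+r_0s$. Taking the last clearing slot $a'\le-kn$ and using \eqref{eq:e} shows that (H2) holds with
\[
h=b_0+r_0s-\xi+e_0\ge0 .
\]
Here $d=0$, so Lemma~\ref{lem:traj} does not alter the slots $u\le0$.

If $P\le p_0$, we apply Lemmas~\ref{lem:traj} and~\ref{lem:comp} with $p'=P$ and $p=p_0$. They give $W\le W_{p_0}+h+\Delta$. By \eqref{eq:delay},
\[
B-A\le D_1-(1-r_0)s+e_0+\Delta\le D_1+e_0+\Delta .
\]

Otherwise $P=p_0+1+i$ with $i\ge0$, and we apply the lemmas with $p'=p=p_0+1$. Each of the $i$ remaining rounds adds at most $\Theta-Q_0$ of interference, so $W\le W_{p_0+1}+h+\Delta+i(\Theta-Q_0)$. From $(P-1)Q_0<b_0+r_0s$ we get $s>s^*+iQ_0/r_0$. By \eqref{A1},
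\[
(1-r_0)s\ge(1-r_0)s^*+i(\Theta-Q_0).
\]
With \eqref{eq:D2} and \eqref{eq:delay}, this gives $B-A\le D_2+e_0+\Delta$.

\textbf{Step 2: $\Dwc\ge D_1$.}
Apply Lemma~\ref{lem:real} to $x^*$ with $p=p_0$. Just after $t_0$, flow $0$ releases $b_0-\eta$, with packet boundaries at the multiples of $Q_0$. For small $\eta$, this conforms to its arrival curve and takes $p_0$ slots. The delay of the last packet tends to $D_1$ as $\eta\to0$. This step does not use \eqref{A2}.

\textbf{Step 3: $\Dwc\ge D_2-\eps_K$.}
Let $x^*$ now be the critical schedule for $p=p_0+1$, and let $\tau=T+X^*(0,p_0n]$.

\emph{Case 1: $s^*<\tau$.} Apply Lemma~\ref{lem:real} to $x^*$. After the burst of Step~2, flow $0$ continues at rate $r_0$, packetized as in that lemma, until it has released $p_0Q_0$ and one more packet of size $\eta^2$. A bit at position $z\in[b_0-\eta,p_0Q_0]$ is released at time $t_0+s^*-(p_0Q_0-z)/r_0+o(1)$. Slot $p_0n$ reaches this position at time $t_0+\tau-(p_0Q_0-z)+o(1)$, which is later for small $\eta$. Flow $0$ thus sends $Q_0$ in each of its first $p_0$ slots, and its last packet waits for round $p_0+1$. The delay of this packet tends to $D_2$.

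\emph{Case 2: $s^*\ge\tau$.} We show that $D_2\le D_1+\eps_K$, by viewing the first $p_0$ rounds as history. Let $x_u=x^*_{u+p_0n}$ for $u<n$, $x_{kn}=Q_0$ for $1\le k<p_0$, and $x_u=0$ elsewhere. The interference of $x$ is the interference $w$ of round $p_0+1$ of $x^*$, and $D_2=\tau+w-s^*$.

Since $x^*$ is paced, $X_j^*(a,v]\le b_j+r_j(T+X^*(a,v])$ for all slots $a<v$ of a flow $j\in\cC$. With the bounds on the slot sizes of $x^*$, this shows that $x$ satisfies (H1) with $E=0$, and (H3). Next, $x^*_{kn}-r_0X^*((k-1)n,kn]$ is zero for $k\le0$, and it is non-negative for $1\le k\le p_0$ by \eqref{A1}. So (H2) holds with
\[
h=p_0Q_0-r_0(\tau-T)=b_0+r_0T+r_0(s^*-\tau).
\]
Lemma~\ref{lem:comp} with $p=p_0$ gives $w\le W_{p_0}+h+\eps_K$. Hence
\[
D_2\le W_{p_0}+b_0+r_0T-(1-r_0)(s^*-\tau)+\eps_K\le D_1+\eps_K ,
\]
and Step~2 completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:closed}}\label{app:closed}
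Between the end of a clearing slot of flow $0$ and the end of its next slot, at most $b_0+r_0\Theta\le Q_0$ arrives. The next slot is therefore clearing too. In Step~1 of Appendix~\ref{app:delay} we thus always have $P=p_0=1$, and Lemma~\ref{lem:comp} applies under \eqref{eq:hyp}. Since $\Lambda=e_0=0$, Steps~1 and~2 give $D_1\le\Dwc\le D_1+\eps_K$. It remains to find the limit of $D_1$ as $K\to\infty$.

A small flow spends its whole burst in round $1$. Hence $x_u^*=r_jX^*(u-n,u]$ in every slot of a constrained flow in $(-Kn,0]$. The periodic extension of $\bar x$ satisfies the same equations, because $\sum_j\bar x_j=Z$. Consider $\bar x-x^*$. It equals $\bar x$ in round $-K$, it vanishes on $\cU$ in $(-Kn,0]$, and by induction it is non-negative up to slot $0$. Its sum $S$ over $(-Kn,0]$ satisfies $S\le(r_0+\rho)(Z+S)$, so $S$ is bounded uniformly in $K$. The equations are the same in every round. The part of $S$ that lies in round $0$ is thus the $K$th term of a fixed convergent series, and it tends to zero. Therefore $X^*(j-n,0]\to a_j$.

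In round $1$, a flow $j\in\cC$ has
\[
x_j^*=b_j+r_j\big(X^*(j-n,0]+T+X^*(0,j]\big).
\]
By induction on $j$, $T+X^*(0,j]\to\tau_j$. Hence $D_1\to b_0+\tau_{n-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Take $T=0$, $\cC=\{1,2\}$, $r_1=\rho$, $r_2=0$, $b_0=b_1=\ell\le1$, $b_2=1$, and $L_j=\ell$ for all $j$. Let
\[
\Theta=\frac{1+5\ell}{1-r_0-\rho},\qquad Q_j=b_j+r_j\Theta .
\]
This agrees with the definition of $\Theta$, and all flows are small. The critical schedules are zero in the slots $u\le0$, so they do not depend on $K$. We have $p_0=1$ and $s^*=\Theta$. In the limit $\ell\to0$, $W_1=1$ and
\[
W_2=1+\frac{\rho(1+r_0\Theta)}{1-\rho}=(1-r_0)\Theta .
\]
Thus $D_1\to1$, $D_2\to0$ by \eqref{eq:D2}, and $D^*\to1$.

Now let flow $2$ spend its burst one round earlier. The schedule with $x_{-1}=1$, $x_0=r_0/(1-r_0)$, $x_1=\kappa$ and all other slots zero is paced for $p=K=1$. By Lemma~\ref{lem:real}, a short packet of flow $0$ that arrives just after $t_0$ waits for a time arbitrarily close to $\kappa$. Hence $\Dwc\ge\kappa$. \qed

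\subsection{Proof of Theorem~\ref{thm:curve}}\label{app:curve}
1) Suppose that flow $0$ is backlogged during $(s,t]$ and receives $y$ in this interval. Let slot $0$ be its last slot that begins at or before $s$. Let $i$ be the number of its slots that begin after $s$ and end before $t$. These slots are not clearing, so $y\ge iQ_0-L_0$ by (F2). Hence
\[
p':=i+1\le p:=\lfloor(y+L_0)/Q_0\rfloor+1 .
\]
All the interference in $(s,t]$ lies in rounds $1,\dots,p'$. By Lemmas~\ref{lem:traj} and~\ref{lem:comp}, it is at most $W_p+L_0+\Delta$. Therefore $\beta(t-s)\le\psi(y+L_0)+\Delta$, which implies $y+L_0\ge\psi^\downarrow(\beta(t-s)-\Delta)$.

2) Let $f$ be a strict service curve for flow $0$ in all allowed trajectories. For $y\ge0$, apply Lemma~\ref{lem:real} to $x^*$ with $p=\lfloor y/Q_0\rfloor+1$. Flow $0$ is backlogged, and it receives exactly $y$ in an interval that starts at $t_0$ and whose length tends to $T+\psi(y)$ as $\eta\to0$. Hence $f(t)\le y$ whenever $t<T+\psi(y)$.

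Now suppose that $\psi(y)\ge\beta(t)$. Every $y'$ slightly larger than $y$ has $\psi(y')>\psi(y)\ge t-T$, so $f(t)\le y'$. It follows that $f(t)\le y$. Taking the infimum over such $y$ gives $f(t)\le\psi^\downarrow(\beta(t))$. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}
Here $\rho=(N-1)/(2N)$ and $r_0+\rho=1/2$. The constrained flows are small, since
\[
b_j+r_j\Theta=\Big(\frac{N^2+3}{2}+\frac1N\Big)\ell\le N^2\ell .
\]
In Corollary~\ref{cor:closed} we have $a_j\le Z=2\ell$, so
\[
\Dwc\le\ell+\frac{(N-1)\ell+2\rho\ell}{1-\rho}+2\ell\le(2N+3)\ell .
\]

Let $t^*=N(N-1)\ell$. We show by induction that, at every iteration, the curve of every constrained flow $i$ vanishes on $[0,t^*]$. The function $\gamma_i^J$ vanishes on $[0,\sum_{j\in J}Q_j]$, and $N^2\ell\ge t^*$. This settles $\beta_i^0$, and every term of \eqref{eq:tlb} in which $J$ contains a constrained flow.

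In the other terms, all the $N-1$ other constrained flows are subtracted. By the induction hypothesis, each of them has $(\alpha_j\oslash\beta_j)(t)\ge\alpha_j(t+t^*)$. For $t\le t^*$, the expression in brackets in \eqref{eq:tlb} is therefore at most
\[
t-(N-1)\ell-\rho(t+t^*)\le(1-2\rho)t^*-(N-1)\ell=0 .
\]
This completes the induction. The limit curve also vanishes on $[0,t^*]$, so every resulting delay bound is at least $t^*$. \qed

\end{document}
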